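\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\wbf}{\mathbf{w}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\rd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of early-stage weak alignment\\ in logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, a linear classifier trained by gradient descent approaches the max-margin direction very slowly.
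Bao (2026) proved that a weaker form of alignment comes early: above an explicit threshold, any alignment error $\delta$ is reached within a doubly exponential time bound that does not involve the sample size.
We give a short proof of this theorem with the same threshold.
It follows a single linear combination of the parameter norm and the max-margin coordinate, which decreases whenever the error exceeds $\delta$.
The proof needs no estimate of the norm, no tangential dynamics, and no separate stage for poor initializations.
It also removes one exponential from the time bound, and it extends to the logistic loss and to discrete time.
\end{abstract}

\section{Introduction}
Consider a linear classifier $\xbf\mapsto\inpr{\wbf}{\xbf}$ trained on separable data with the exponential or logistic loss.
Under gradient descent, the direction of $\wbf$ tends to the max-margin direction $\ubf_*$, at a rate that is only polylogarithmic in time~\cite{Soudry}.
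Bao~\cite{Bao} observed that a substantial correlation with $\ubf_*$ develops much sooner, and called this \emph{weak alignment}.
His main theorem bounds the time needed to reach any correlation below a level between $\gamma$ and $\sqrt\gamma$, where $\gamma$ is the margin.
Its proof estimates the length and the direction of $\wbf$ separately, over two stages of training.
Does the result need this much information about the trajectory?

We show that it does not.
The correlation is at least $c$ exactly when
\[
  c\|\wbf\|-\inpr{\wbf}{\ubf_*}\le0 .
\]
For $c$ in Bao's range, the left-hand side decreases at a speed at least proportional to the training risk whenever it is positive.
Since the risk cannot decay faster than $1/t$, one integration proves the theorem.

\subsection{Setup}
\label{section:setup}
The norm is Euclidean, and $[x]_+:=\max\{x,0\}$.
Given examples $(\xbf_i,y_i)\in\mathbb{R}^d\times\{\pm1\}$, put $\zbf_i:=y_i\xbf_i$ and
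\[
  L(\wbf):=\frac1n\sum_{i=1}^n\ell(\inpr{\wbf}{\zbf_i}).
\]
\begin{assumption}
\label{assump:data}
The unit max-margin direction $\ubf_*$ satisfies $\inpr{\ubf_*}{\zbf_i}\ge\gamma>0$, and $\|\zbf_i\|\le1$, for every $i$.
\end{assumption}
This assumption is in force throughout.
Unless stated otherwise, $\ell(m)=e^{-m}$ and $\wbf(t)$ solves the gradient flow $\dot\wbf=-\nabla L(\wbf)$, as in the main theorem of~\cite{Bao}.
We write
\[
  L(t):=L(\wbf(t)),\qquad \rho:=\|\wbf(0)\|,\qquad \ubf:=\wbf/\|\wbf\|,\qquad V:=1-\inpr{\ubf}{\ubf_*}.
\]
At $\wbf=0$ we set $V:=0$.
This convention affects at most one time, because $\inpr{\wbf}{\ubf_*}$ is strictly increasing by Lemma~\ref{lemma:gradient} below.

The threshold depends on the data mean $\bar\zbf:=\frac1n\sum_i\zbf_i$ through $\bar\gamma:=\inpr{\ubf_*}{\bar\zbf}\in[\gamma,1]$.
Define
\begin{equation}
\label{eq:phi}
\begin{aligned}
  \varphi(x)&:=\bar\gamma x+\sqrt{(1-\bar\gamma^2)(1-x^2)}=\cos(\arccos x-\arccos\bar\gamma),\\
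  \kappa_0(\delta)&:=\gamma-(1-\delta)\varphi(1-\delta).
\end{aligned}
\end{equation}
The cosine form shows that $\varphi$ increases on $[-1,\bar\gamma]$.
Thus $x\varphi(x)$ increases strictly from $0$ to $\bar\gamma$ on $[0,\bar\gamma]$, and equals $\gamma$ at exactly one point of this interval, which we call $1-\bar\delta$.
It follows that
\begin{equation}
\label{eq:range}
  \text{on }\delta\in(\bar\delta,1]:\qquad 0\le1-\delta<\bar\gamma,\quad\text{and $\kappa_0$ is positive and increasing.}
\end{equation}
These are the $\kappa_0$ and $\bar\delta$ of~\cite{Bao}; Appendix~\ref{section:technicality} checks the closed form of $\bar\delta$ given there.

\subsection{Related work}
Soudry et al.~\cite{Soudry} established directional convergence to $\ubf_*$.
Ji and Telgarsky~\cite{JT} obtained finite-time rates: for gradient descent from the origin with unit stepsize, $V(t)=O((\log n+\log\log t)/(\gamma^2\log t))$ once $t$ is large in terms of $n$ and $\gamma$.
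Such results reach every error $\delta>0$, but their time bounds depend on $n$.
Other descriptions of the trajectory include the study of the velocity orthogonal to $\ubf_*$ by Wang, Min, and Wu~\cite{WMW}, and the piecewise linear limit at large initialization found by Xiao and Jia~\cite{XJ}.

The closest work is Bao's~\cite{Bao}, which contains the only earlier proof of the theorem that we know.
We keep its idea of comparing the gradient with the data mean, its Cauchy--Schwarz step (Lemma~\ref{lemma:geometry} here), and the standard lower bound on the risk that it uses.
All three are proved below.
Playing $\inpr{\wbf}{\ubf_*}$ against $\|\wbf\|$ goes back to the perceptron analysis of Novikoff~\cite{Novikoff}, which was adapted to logistic regression in~\cite{JT}.
At $c=0$, our argument is Bao's escape lemma \cite[Lemma~7]{Bao}.
What we add is that including the term $c\|\wbf\|$ in that lemma's potential proves the entire theorem.

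\subsection{Review of the two-stage analysis}
\label{section:review}
The statement to be proved is the following.
\begin{theorem}[{Bao~\cite[Theorem~8]{Bao}}]
\label{theorem:bao}
Suppose $\rho>\gamma^{-2}\log L(0)$, and fix $\Delta>\bar\delta$.
For every $\delta>\Delta$, the flow reaches $V(t)\le\delta$ in time $O\bigl(\exp(\exp(-\delta/(\kappa_0(\Delta)\gamma^2)))\bigr)$.
\end{theorem}
The $O(\cdot)$ hides the initialization and the margins, so we also record the explicit bound from Bao's proof, which involves neither $n$ nor $d$.
For $\delta<V(0)\le1$ it is
\begin{equation}
\label{eq:bao_time}
  T_{\mathrm B}=\frac1{L(0)\gamma^2}\exp\left\{(\rho\gamma^2+\log2)\left[\exp\left(\frac{2(V(0)-\delta)}{\kappa_0(\Delta)\gamma^2}\right)-1\right]\right\}.
\end{equation}
If $V(0)>1$, one first waits $T_{\mathrm{escape}}=L(0)^{-1}(e^{\rho(V(0)-1)/\gamma}-1)$ and then restarts the clock.

That proof differentiates $V$, which creates two difficulties.
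First, $\dot V$ contains the factor $1/\|\wbf\|$.
One must therefore keep the flow away from the origin, bound the risk from above, deduce an upper bound on the norm, and estimate an integral of the type $\int\rd t/(t\log t)$.
This integral is the source of the second exponential.
Second, the radial part of the gradient enters $\dot V$ with the coefficient $1-V$, whose sign can change, so the case $V>1$ needs its own stage.
Differentiating $c\|\wbf\|-\inpr{\wbf}{\ubf_*}$ avoids both difficulties: no factor $1/\|\wbf\|$ is left to estimate, and the coefficient is the constant $c\ge0$.

\section{Structural properties of the gradient flow}
\label{section:structure}
Write the negative gradient as the risk times a weighted average of the data:
\[
  -\nabla L(\wbf)=L(\wbf)\,\gbf,\qquad
  \gbf:=\sum_i\alpha_i\zbf_i,\qquad
  \alpha_i:=\frac{e^{-m_i}}{\sum_je^{-m_j}},\qquad
  m_i:=\inpr{\wbf}{\zbf_i}.
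\]
\begin{lemma}[Gradient bounds]
\label{lemma:gradient}
For every $\wbf$, we have $\|\gbf\|\le1$, $\inpr{\ubf_*}{\gbf}\ge\gamma$, and $\inpr{\wbf}{\gbf}\le\inpr{\wbf}{\bar\zbf}$.
\end{lemma}
\begin{proof}
The first two bounds hold for each $\zbf_i$, hence for their convex combination $\gbf$.
The third is Chebyshev's sum inequality.
Indeed, put $\bar m:=\inpr{\wbf}{\bar\zbf}$. Since $e^{-m}$ decreases in $m$, termwise comparison gives
$\sum_ie^{-m_i}(m_i-\bar m)\le e^{-\bar m}\sum_i(m_i-\bar m)=0$.
\end{proof}
Along the flow, $\dot L=-L^2\|\gbf\|^2$.
In particular $\|\dot\wbf\|\le L(0)$, so the flow exists for all time.
Moreover $\frac{\rd}{\rd t}L^{-1}=\|\gbf\|^2\le1$, and therefore
\begin{equation}
\label{eq:risk}
  L(t)\ge\frac1{L(0)^{-1}+t}.
\end{equation}

\section{Main result}
\label{section:main}
Lemma~\ref{lemma:gradient} limits the growth of the norm by the correlation of $\ubf$ with the data mean.
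That correlation is in turn limited by the correlation with $\ubf_*$.
\begin{lemma}[Geometric bound]
\label{lemma:geometry}
If $\|\vbf\|\le1$, then $\inpr{\vbf}{\bar\zbf}\le\varphi(\inpr{\vbf}{\ubf_*})$.
\end{lemma}
\begin{proof}
With $x:=\inpr{\vbf}{\ubf_*}$, we have $\inpr{\vbf}{\bar\zbf}=\bar\gamma x+\inpr{\vbf-x\ubf_*}{\bar\zbf-\bar\gamma\ubf_*}$.
The last two vectors have norms at most $\sqrt{1-x^2}$ and $\sqrt{1-\bar\gamma^2}$.
\end{proof}

\begin{theorem}[Early-stage weak alignment]
\label{theorem:main}
For any initialization and any $\delta\in(\bar\delta,1]$, the flow satisfies $V(t)\le\delta$ for all
\[
  t\ge T(\delta):=\frac1{L(0)}\left\{\exp\left(\frac{\rho\,[V(0)-\delta]_+}{\kappa_0(\delta)}\right)-1\right\}.
\]
\end{theorem}
Compared with Theorem~\ref{theorem:bao}, the threshold is unchanged, the bound has one exponential fewer, and there is no condition on $\rho$.
Remark~\ref{remark:recover} spells out the implication.

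\subsection{Proof of Theorem~\ref{theorem:main}}
\label{section:proof_main}
Put $c:=1-\delta$, so that $0\le c<\bar\gamma$ by~\eqref{eq:range}, and let
\[
  H:=c\|\wbf\|-\inpr{\wbf}{\ubf_*}=\|\wbf\|\,(V-\delta).
\]
Whenever $H>0$, we have $\wbf\ne0$ and $\inpr{\ubf}{\ubf_*}<c$.
The two lemmas and the monotonicity of $\varphi$ then give $\inpr{\ubf}{\gbf}\le\inpr{\ubf}{\bar\zbf}\le\varphi(c)$, so
\begin{equation}
\label{eq:drift}
  \dot H=L\,\bigl(c\inpr{\ubf}{\gbf}-\inpr{\ubf_*}{\gbf}\bigr)\le L\,\bigl(c\varphi(c)-\gamma\bigr)=-\kappa_0(\delta)L<0 .
\end{equation}
Now suppose $V(t)>\delta$, that is, $H(t)>0$.
The function $H$ is continuous and decreases wherever it is positive, so it is positive on all of $[0,t]$.
Integrating~\eqref{eq:drift} and using~\eqref{eq:risk},
\[
  0<H(t)\le\rho\,(V(0)-\delta)-\kappa_0(\delta)\log(1+L(0)t).
\]
Hence $t<T(\delta)$. \qed

\begin{remark}[Theorem~\ref{theorem:main} implies Theorem~\ref{theorem:bao} and its explicit bound]
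\label{remark:recover}
Let $\delta>\Delta>\bar\delta$.
Then $V\le\delta$ from time $T(\min\{\Delta,1\})$ on, which gives the stated $O(\cdot)$ bound because $\exp(\exp(\cdot))\ge1$.
For the explicit bound, let $\delta<V(0)\le1$.
Using $e^x-1\ge x$ in~\eqref{eq:bao_time}, and then $\kappa_0(\Delta)\le\kappa_0(\delta)$, we get
\[
  T_{\mathrm B}\ge\frac1{L(0)}\exp\left(\frac{2\rho(V(0)-\delta)}{\kappa_0(\Delta)}\right)\ge T(\delta).
\]
Finally, $\kappa_0(1)=\gamma$ gives $T(1)=T_{\mathrm{escape}}$ when $V(0)>1$.
Applying Theorem~\ref{theorem:main} again from that time recovers the two-stage bound too.
\end{remark}

\subsection{Lower bound}
The proof of the main theorem is complete; the rest of the paper records further uses of $H$.
The first is that the exponent in $T(\delta)$ is correct up to a factor depending only on $\gamma$ and $\kappa_0(\delta)$.
\begin{proposition}
Let $\delta\in(\bar\delta,1]$ with $\delta<V(0)$, and let $\tau$ be the first time at which $V\le\delta$. Then
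\[
  \frac{\gamma^2}2\,\rho\,(V(0)-\delta)\le\log(1+L(0)\tau)\le\frac1{\kappa_0(\delta)}\,\rho\,(V(0)-\delta).
\]
\end{proposition}
\begin{proof}
The upper bound is Theorem~\ref{theorem:main}.
For the lower bound, $\frac{\rd}{\rd t}L^{-1}=\|\gbf\|^2\ge\gamma^2$ gives $L(t)\le(L(0)^{-1}+\gamma^2t)^{-1}$.
The first equality in~\eqref{eq:drift} gives $\dot H\ge-2L$ on $[0,\tau)$.
Since $H(\tau)=0$, integration yields
$H(0)\le2\gamma^{-2}\log(1+\gamma^2L(0)\tau)\le2\gamma^{-2}\log(1+L(0)\tau)$.
\end{proof}
Our single exponential does not conflict with the $\Omega(\exp(\exp(-\delta)))$ bound of \cite[Theorem~10]{Bao}.
That bound hides problem-dependent constants, and $\exp(\exp(-\delta))$ lies between $1$ and $e$.

\subsection{Case of logistic loss}
\label{section:logistic}
Let $q:=-\ell'$.
For both $\ell(m)=e^{-m}$ and $\ell(m)=\log(1+e^{-m})$, the function $q$ is positive and decreasing, and $|q'|\le q$.
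Set $G:=\frac1n\sum_iq(m_i)$ and $\alpha_i:=q(m_i)/(nG)$, so that $-\nabla L=G\gbf$ with $\gbf=\sum_i\alpha_i\zbf_i$.
For the exponential loss $G=L$, and for the logistic loss $G\le1$.
\begin{corollary}
Theorem~\ref{theorem:main} holds for the logistic loss, with $G(0)$ in place of $L(0)$.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lemma:gradient} uses only that $e^{-m}$ is positive and decreasing, so it applies to $q$.
Next, $|q'|\le q$ gives $|\dot G|\le G\|\dot\wbf\|\le G^2$, so $G$ satisfies~\eqref{eq:risk}.
Section~\ref{section:proof_main} now applies with $G$ in place of $L$.
\end{proof}
The factor $(1-e^{-nL(0)})/(nL(0))$ of \cite[Corollary~13]{Bao} does not appear, so this bound is also free of $n$.

\section{Discrete-time analysis}
Consider gradient descent $\wbf(t+1)=\wbf(t)-\eta\nabla L(\wbf(t))$.
A finite step changes the norm by an extra second-order term, which matters near the origin.
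We control it by smoothing the norm in $H$.
\begin{theorem}
\label{theorem:discrete}
Take either the exponential loss with $a:=\eta L(0)\le1$, or the logistic loss with any $\eta>0$ and $a:=\eta$.
Let $\delta\in(\bar\delta,1]$ and $\kappa:=\kappa_0(\delta)$.
For any initialization, $V(t)\le\delta$ at every iteration
\[
  t\ge\frac1{\eta G(0)}\left\{\exp\left(\frac2\kappa\Bigl[\rho\,(V(0)-\delta)+\frac a\kappa\Bigr]_+\right)-1\right\}.
\]
\end{theorem}
\begin{proof}
The update is $\wbf(t+1)=\wbf(t)+a_t\gbf$, where $a_t:=\eta G(t)$ and $\gbf$ is evaluated at $\wbf(t)$.

\emph{Step lengths.}
We first check that $a_t\le a$, which is clear for the logistic loss.
For the exponential loss it follows by induction from the usual descent estimate (cf.~\cite{JT}): if $a_t\le1$, then $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
  \frac{L(t+1)}{L(t)}=\sum_i\alpha_ie^{-a_t\inpr{\gbf}{\zbf_i}}\le1-a_t\|\gbf\|^2+a_t^2\|\gbf\|^2\le1 .
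\]
Next, let $s_t:=\sum_{k<t}a_k$, so that $\|\wbf(t)-\wbf(0)\|\le s_t$.
Since $\log q$ is $1$-Lipschitz, $G(t)\ge G(0)e^{-s_t}$.
Thus $e^{s_{t+1}}\ge e^{s_t}(1+a_t)\ge e^{s_t}+\eta G(0)$, and
\begin{equation}
\label{eq:clock}
  s_t\ge\log(1+\eta G(0)t).
\end{equation}

\emph{Potential.}
With $c:=1-\delta$, define
\[
  R_t:=\sqrt{\|\wbf(t)\|^2+(a/\kappa)^2},\qquad H_t:=cR_t-\inpr{\wbf(t)}{\ubf_*}.
\]
Note that $a_t/R_t\le\kappa\le1$.
Put $\vbf:=\wbf(t)/R_t$ and $x:=\inpr{\vbf}{\ubf_*}=c-H_t/R_t$.
Lemmas~\ref{lemma:gradient} and~\ref{lemma:geometry} give
\[
  \inpr{\vbf}{\gbf}\le\varphi(x)\le\varphi(c)+[x-c]_+ .
\]
For $x\le c$ the last step is monotonicity; for $x>c$ it holds because $\bar\gamma\le1$ and the square root in~\eqref{eq:phi} is nonincreasing on $[0,1]$.
By concavity of the square root,
\[
  R_{t+1}-R_t\le\frac{R_{t+1}^2-R_t^2}{2R_t}\le a_t\inpr{\vbf}{\gbf}+\frac{\kappa a_t}2 .
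\]
Combining these bounds with $\inpr{\ubf_*}{\gbf}\ge\gamma$ and $0\le c\le1$,
\[
  H_{t+1}\le H_t+a_t\Bigl(c\varphi(c)-\gamma+\frac\kappa2\Bigr)+\frac{a_t}{R_t}[-H_t]_+\le[H_t]_+-\frac{\kappa a_t}2 .
\]
By induction, $[H_t]_+\le[H_0-\kappa s_t/2]_+$.
Since $H_0\le\rho(V(0)-\delta)+a/\kappa$, inequality~\eqref{eq:clock} gives $H_t\le0$ for the stated $t$.
Finally, $\|\wbf(t)\|(V(t)-\delta)\le H_t$.
\end{proof}
Bao's discrete result \cite[Theorem~23]{Bao} assumes $\eta\le c_0\min\{\rho/L(0),\gamma^2\}$ with $c_0$ sufficiently small.
Once $c_0\le1/\rho$, this implies $\eta L(0)\le1$.
Theorem~\ref{theorem:discrete}, applied at $\min\{\Delta,1\}$, then gives the iteration bound stated there, including its factor $\eta^{-1}$.

\section{Discussion and open question}
\paragraph{Relation to the perceptron.}
If we used only $\inpr{\ubf}{\gbf}\le1$ in~\eqref{eq:drift}, we would get $\dot H\le-(\gamma-c)L$, and hence the perceptron range $c<\gamma$.
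Weak alignment is the same argument with one improvement: outside the cone $\{H\le0\}$, the norm grows at speed at most $\varphi(c)L$ instead of $L$.

\paragraph{The threshold.}
Our proof does not lower $\bar\delta$, since the bound in~\eqref{eq:drift} vanishes there.
Bao's question of obtaining smaller errors at the early stage, possibly under further assumptions on the data, is not settled here.

\appendix
\section{Technicalities in Section~\ref{section:setup}}
\label{section:technicality}
We verify that our threshold equals the one in~\cite{Bao}.
Let $x:=1-\bar\delta\in(0,\bar\gamma]$, so that $x\varphi(x)=\gamma$.
The cosine form of $\varphi$ gives $x\le\varphi(x)\le1$, and hence $\gamma\le x\le\sqrt\gamma$.
Squaring $\gamma-\bar\gamma x^2=x\sqrt{(1-\bar\gamma^2)(1-x^2)}$ shows that $x^2$ is a root of
\[
  U^2-BU+\gamma^2,\qquad B:=1+2\gamma\bar\gamma-\bar\gamma^2 .
\]
The roots have product $\gamma^2$ and $0<x^2\le\gamma$, so $x^2$ is the smaller root.
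Therefore
\[
  \bar\delta=1-\sqrt{\frac{B-\sqrt{B^2-4\gamma^2}}2},
\]
which is Bao's definition.

\end{document}
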